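# How Many Redundant States Survive in Variational Bayesian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Variational Bayesian learning with a small Dirichlet hyperparameter is expected to eliminate the redundant states of a hidden Markov model. In this paper we determine how far this can fail. The data are independent, sufficiently long sequences over a fixed finite alphabet. The true model has $K_0$ states, positive parameters, an invertible transition matrix and distinct emission distributions. The learner has $K$ states and transition hyperparameter $\phi_0<1/2$. We prove that, in the large-sample limit, the worst-case number of redundant states kept by the global variational optimum is asymptotic to $\min\{K-K_0,\ (1-2\phi_0)K_0^2/(2\phi_0K)\}$, whenever this quantity tends to infinity. We also show that the coefficient stated by Hosino, Watanabe and Watanabe fails for some true models at every $\phi_0<1/2$. The main tool is a trade-off between states and transitions, valid for every hidden Markov model that generates a suitably constructed process.**

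## I. Introduction

Hidden Markov models (HMMs) are usually fitted without knowing how many states are needed. A common practice is to provide too many and let a sparse prior switch off the surplus. Such a learner is non-identifiable, so classical asymptotics cannot tell whether the practice works.

For exact Bayesian learning, algebraic methods give the general form of the stochastic complexity [2] and an upper bound for HMMs [3]. Gassiat and Rousseau [4] obtained posterior concentration rates in the presence of redundant states. Van Havre et al. [5] gave sufficient conditions, with asymmetric priors, for these states to be emptied.

For variational Bayesian learning [6], Hosino, Watanabe and Watanabe [1] (see also [7]) considered a strictly positive true HMM with $K_0$ states and $M$ symbols, and a learner with $K$ states. For a small transition hyperparameter $\phi_0$, they stated that all redundant states are eliminated and that the coefficient of $\log n$ in the stochastic complexity is

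$$\frac{K_0(K_0-1)+K_0(M-1)}{2}+K_0(K-K_0)\phi_0. \tag{1}$$

In this paper, we show that both statements fail for some identifiable true models at every $\phi_0<1/2$, and we find the extent of the failure. Fix $M$ and the hyperparameters. Under conditions (A1)–(A3) below, the following hold as $K_0\to\infty$.

- For $K\ge K_0+M$, the least possible coefficient is asymptotic to $\phi_0K_0K$ (Theorem 1).
- The largest possible number of surviving redundant states is asymptotic to $\min\{K-K_0,(1-2\phi_0)K_0^2/(2\phi_0K)\}$, if this tends to infinity (Theorem 3).
- If $K$ is chosen from a sufficiently large range by minimizing the variational stochastic complexity, the worst-case ratio $K/K_0$ is $(2\phi_0)^{-1/2}$ up to a factor less than $\sqrt2$ (Theorem 4).

It is easy to make a few extra states useful. The difficulty is to make many of them necessary, because every smaller HMM generating the same process must be excluded. Theorem 2 does this, already for two symbols.

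The closest analogue we know concerns nondeterministic automata. Domaratzki and Salomaa [8] showed that minimizing the number of transitions can increase the number of states by some constant factor. Our processes give positive probability to every word, so arguments about accepted languages do not apply. We use instead the passage from rare transitions to shortest paths familiar from [9], together with Monge inequalities [10].

## II. HMMs and Sparse Realizations

### A. Discrete HMMs

An HMM over the symbols $1,\dots,M$, with $M\ge2$, has a parameter $\theta=(A,B)$. Here $a_{uv}$ is the probability of moving from state $u$ to state $v$, and $b_{ux}$ is the probability that $u$ emits $x$. As in [1], the initial state is 1. With $D_x=\mathrm{diag}(b_{1x},b_{2x},\dots)$,

$$p(x_1\cdots x_T|\theta)=e_1^\top D_{x_1}A\cdots D_{x_T}A\mathbf 1. \tag{2}$$

Let $\theta^*$ be the true parameter, with $K_0$ states and distribution $p_0$. We call it *regular* if all its entries are positive, $A^*$ is invertible, and the rows of $B^*$ are distinct.

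A *realization* is an HMM of any size that agrees with $p_0$ on words of all lengths. We write $k=k(\theta)$ for its number of states reachable from state 1, and $E=E(\theta)$ for the number of positive transitions out of those states.

We use three classical facts about linear representations such as (2); see [11], and [12] for HMMs.

- Representations of dimensions $K$ and $K_0$ that agree on all words shorter than $K+K_0$ agree on all words.
- A representation has minimal dimension if its forward vectors and its backward vectors each span the whole space.
- Two minimal representations of the same function are conjugate.

**Lemma 1.** If $\theta^*$ is regular, every realization has $k\ge K_0$. The realization with $K_0$ states is unique up to relabeling.

(Proof of Lemma 1). The algebra generated by the matrices $D_x^*A^*$ contains their sum $A^*$, hence its inverse, hence every $D_x^*$. Since the emission rows are distinct, it contains all diagonal matrices. Since $A^*$ is positive, it contains all matrices. Thus the representation is minimal. A conjugation to another HMM carries $A^*$ to $A$, and therefore $D_x^*$ to $D_x$. It permutes the coordinate axes and fixes $\mathbf 1$, so it is a permutation.

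(End of proof of Lemma 1).

### B. Sparse Realizations

A larger realization can have far fewer transitions than the true model. Take $K_0$ ordinary states and some further states, called *hubs*, with transition matrix

$$A=\begin{pmatrix}I\\ V\end{pmatrix}\begin{pmatrix}S&U\end{pmatrix}. \tag{3}$$

Here $S$ is diagonal, and $(S\ \ U)$ and $V$ are row-stochastic. Let $D'_x$ and $D''_x$ be the emission matrices of the ordinary states and of the hubs. Suppose the initial state has emission vector $b$ and row $z$ in the first factor of (3). Then

$$p(x_1\cdots x_T)=b_{x_1}\,zH_{x_2}\cdots H_{x_T}\mathbf 1,\qquad H_x=SD'_x+UD''_xV. \tag{4}$$

As an example, consider the *reset model*

$$A^*=(1-\eta)I+\frac{\eta}{K_0}\mathbf 1\mathbf 1^\top,\qquad 0<\eta<1,$$

with any distinct positive emission rows $b_j^*$. It is regular. Choose positive distributions $\sigma_1,\dots,\sigma_M$ so close to the vertices of the simplex that $b^*_j=\sum_v\gamma_{jv}\sigma_v$ with all $\gamma_{jv}>0$. Let ordinary state $j$ emit $b_j^*$, let hub $v$ emit $\sigma_v$, and put

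$$S=(1-\eta)I,\qquad U_{iv}V_{vj}=\eta\gamma_{jv}/K_0.$$

Then $H_x=A^*D_x^*$. Starting at ordinary state 1, we obtain a realization with

$$k=K_0+M,\qquad E-k=M(2K_0+M-1). \tag{5}$$

## III. Bayesian Learning and Variational Approximation

### A. Bayesian Learning

Let $X^n$ consist of $n$ independent sequences of length $T$ drawn from $p_0$. The learner has $K$ states. Under the prior $\varphi$, the rows of $A$ and $B$ are independent and symmetric Dirichlet, with hyperparameters $\phi_0$ and $\xi_0$ respectively. The normalized stochastic complexity is

$$F_K(X^n)=-\log\int p(X^n|\theta)\varphi(\theta)d\theta+\log p_0(X^n).$$

The last term does not depend on the learner.

### B. Variational Bayesian Learning

Let $Y^n$ be the hidden sequences, and let $\langle\cdot\rangle$ denote expectation. The variational upper bound on $F_K$ is

$$\overline F_K(X^n)=\min_{q,r}\Big\{\Big\langle\log\frac{q(Y^n)}{p(X^n,Y^n|\theta)}\Big\rangle_{q(Y^n)r(\theta)}+\mathrm{KL}(r\|\varphi)\Big\}+\log p_0(X^n).$$

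Its average over samples is written $\overline F_K(n)$.

For given $q$, the optimal $r$ is the Dirichlet posterior formed from the expected transition and emission counts. The remaining minimization is that of a continuous function on a simplex, so the minimum is attained. At a minimizer, $q$ is a product over the $n$ sequences.

Choose any minimizer for each $n$, and let $n_u$ be the expected total number of visits to $u$ under $q$. The *number of surviving states* $\hat k$ is the number of positive entries in a limit point of $(n_u/n)_{u\le K}$. Every assertion about $\hat k$ holds with probability one, for all minimizers and all limit points.

Put $\xi^-=\min(\xi_0,\frac12)$ and $\xi^+=\max(\xi_0,\frac12)$. For a realization with $k\le K$, padded with unreachable states if necessary, define

$$\lambda_K^\pm(\theta)=\phi_0k(K-1)+\big(\tfrac12-\phi_0\big)(E-k)+\xi^\pm k(M-1). \tag{6}$$

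The next lemma follows the method of [1] and [13], but keeps track of absent transitions.

**Lemma 2.** Let $\theta^*$ be regular, $K\ge K_0$, $T\ge K+K_0$ and $\phi_0\le1/2$.

(a) Every realization with $k\le K$ gives $\overline F_K(X^n)\le\lambda_K^+(\theta)\log n+O(1)$, uniformly in the sample. If its emission probabilities are positive, $\xi^+$ may be replaced by $1/2$.

(b) With probability one, every subsequence of sample sizes has a further subsequence and a realization $\theta$ with two properties. The vector $(n_u/n)$ converges to a limit whose support is the set of reachable states of $\theta$, and $\liminf\overline F_K(X^n)/\log n\ge\lambda_K^-(\theta)$.

(Proof of Lemma 2). Consider a Dirichlet row with $J$ entries, hyperparameter $\phi$, and counts $c_1\ge\dots\ge c_J\ge0$. Stirling's formula and the digamma expansion $\Psi(x)=\log x+O(1/x)$ show that its divergence from the prior is

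$$(J-1)\phi\log(1+c_1)+\big(\tfrac12-\phi\big)\sum_{j\ge2}\log(1+c_j)+O(1), \tag{7}$$

uniformly in the counts.

For (a), take $q=p(\cdot|X^n,\theta)$. Take $r$ with counts $na_{uv}$ and $nb_{ux}$ in the reachable rows, and zero counts elsewhere. Every parameter used by $q$ has an expected logarithm within $O(1/n)$ of its logarithm at $\theta$. So the first term of the objective is $-\log p_0(X^n)+O(1)$. Summing (7) over the rows proves (a).

For (b), let $\bar\theta$ be the mean of the optimal $r$. Let $\hat p$ be the empirical distribution and put $R_n=n\mathrm{KL}(\hat p\|p_0)$. The complete-data log likelihood is concave in $\theta$, so

$$\overline F_K(X^n)+R_n\ge n\mathrm{KL}\big(\hat p\|p(\cdot|\bar\theta)\big)+\mathrm{KL}\big(q\|p(\cdot|X^n,\bar\theta)\big)+\mathrm{KL}(r\|\varphi). \tag{8}$$

By the $\chi^2$ bound, $R_n$ has bounded mean. By the law of the iterated logarithm, it is $O(\log\log n)$ almost surely. Hence, by (a), each term on the right is $O(\log n)$.

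Pass to a subsequence on which $\bar\theta\to\theta$. The first term shows that $\theta$ is a realization. The second term and Pinsker's inequality show that the average total variation distance between $q(Y_i)$ and $p(Y_i|X_i,\bar\theta)$ tends to zero. Since $p_0>0$, the counts divided by $n$ converge to their expectations in one sequence under $\theta$.

Every reachable state can be visited before time $T$. Thus the counts of order $n$ are exactly those of the positive entries in reachable rows. Apply (7) to these rows, and bound the divergences of the other rows below by zero. This gives $\lambda_K^-(\theta)$.

(End of proof of Lemma 2).

## IV. Main Results

We assume the following conditions.

(A1) The true HMM is regular and has $K_0$ states.

(A2) The learner has $K\ge K_0$ states, and $T\ge K+K_0$.

(A3) The alphabet size $M\ge2$ and the hyperparameters $0<\phi_0\le1/2$ and $\xi_0>0$ are fixed.

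The limit $n\to\infty$ is always taken first, with $K_0$, $K$ and $T$ fixed.

**Theorem 1.** Under (A1)–(A3),

$$\liminf_{n\to\infty}\frac{\overline F_K(n)}{\log n}\ge\phi_0K_0(K-1)+\xi^-K_0(M-1), \tag{9}$$

$$0\le\hat k-K_0\le\frac{(1-2\phi_0)K_0(K_0-1)+(1-2\xi^-)K_0(M-1)}{2\phi_0(K-1)+2\xi^-(M-1)}. \tag{10}$$

If $K\ge K_0+M$, the reset model satisfies

$$\limsup_{n\to\infty}\frac{\overline F_K(n)}{\log n}\le(K_0+M)\Big(\phi_0(K-1)+\frac{M-1}2\Big)+\big(\tfrac12-\phi_0\big)M(2K_0+M-1). \tag{11}$$

The right-hand sides of (9) and (11) are both $(1+O(1/K_0))\phi_0K_0K$.

(Proof of Theorem 1). Every realization has $E\ge k\ge K_0$. Lemma 2(b) therefore gives the bound (9) for $\overline F_K(X^n)$ almost surely. Fatou's lemma, applied to the nonnegative quantity $(\overline F_K(X^n)+R_n)/\log n$, gives it for the average.

Lemma 2 also provides a realization $\theta$ with $k(\theta)=\hat k$ such that

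$$\lambda_K^-(\theta)\le\lambda_K^+(\theta')\quad\text{for every realization $\theta'$ with } k(\theta')\le K. \tag{12}$$

Take $\theta'=\theta^*$, with $\xi^+$ replaced by $1/2$, and use $E\ge k$. This gives (10). Finally, (11) is Lemma 2(a) applied to (5).

(End of proof of Theorem 1).

For example, let $K_0=7$, $K=9$, $M=2$ and $\phi_0=0.1$. Then (1) equals $25.9$, whereas (11) is $23.7$. For any $\phi_0<1/2$, the same contradiction arises with $K=K_0+M$ and $K_0$ large.

Next, we construct true models whose transitions can be removed only by adding many states.

**Theorem 2.** Fix $M\ge2$. Let $l=l(K_0)$ satisfy $l\to\infty$ and $l=O(K_0)$ as $K_0\to\infty$. There are regular HMMs with $K_0$ states such that:

(i) some realization has $k\le K_0+(1+o(1))l$ and $E=o(K_0^2)$;

(ii) all realizations satisfy, uniformly,

$$\frac{E}{K_0^2}+\frac{k-K_0}{l}\ge1-o(1).$$

(Proof of Theorem 2). It suffices to make the errors smaller than any given constant for all large $K_0$. By passing to subsequences, we may assume $l/K_0\to c$. There are two cases.

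- Case I: $c=0$. Put $h=\lceil K_0/l\rceil$ and $N=1$.
- Case II: $c>0$. Let $h$ be a large fixed integer and put $N=\lceil ch\rceil$.

Let $m=\lceil K_0/h\rceil$. In both cases $Nm/l=1+o(1)+O(1/h)$. We may therefore prove the theorem with $Nm$ in place of $l$, allowing additional relative errors $O(1/h)$.

*Step 1: the exponents.* State $i$ has *class* $\bar i=\lceil i/h\rceil$ and *type* $\tau_i\in\{1,\dots,N\}$, where $\tau_i\equiv\bar i\pmod N$.

We choose a set $Z$ of ordered pairs of classes. In Case I it is empty. In Case II it contains the diagonal, has size $o(m^2)$, and meets every product of two sets of at least $\Delta=\lceil m^{3/4}\rceil$ classes. To obtain such a set, include each pair independently with probability $m^{-1/4}$ and add the diagonal. The expected size is $O(m^{7/4})$, and some product is missed with probability at most $4^m\exp(-m^{5/4})$.

Call $(i,j)$ *open* if $i\ne j$ and $(\bar i,\bar j)\notin Z$. All but $o(K_0^2)$ pairs are open.

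Let $\rho=1/(100NK_0^2)$. Choose numbers $\omega_{iy}\in(0,1)$, for $i\le K_0$ and $y\le m$, that are linearly independent over $\mathbb Q$. Define

$$\tilde w(i,j)=\tfrac98-\rho\,i\,\bar j-\rho^2\tau_i\,j-\rho^3\omega_{i\bar j}\ \in\big[1,\tfrac98\big].$$

Set $w(i,i)=0$, set $w=\tilde w$ on open pairs, and set $w=3/2$ on all other pairs. Then $w$ satisfies the triangle inequality, and $w\ge\tilde w$ off the diagonal.

*Step 2: the true model and the proof of (i).* For small $\epsilon>0$ we build an HMM of the form (3). For each class $y$ and type $t$, take a hub $v$ with

$$U_{iv}V_{vj}=\epsilon^{\tilde w(i,j)}\quad\text{if }\tau_i=t,\ \ \bar j=y,\ \ (\bar i,y)\notin Z,$$

and $U_{iv}V_{vj}=0$ otherwise. This is possible because, on that product set, $\tilde w$ is a function of $i$ plus a function of $j$. Take one more hub with $U_{iv}V_{vj}=\epsilon^{3/2}$ for all $i,j$. Let $S$ supply the remaining probability.

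Ordinary state $i$ emits symbol 1 with probability $t_i=i/(K_0+1)$, and every hub emits it with probability $t_1$. The other symbols share the remainder equally.

Put $\hat A=S+UV$. As $\epsilon\to0$, we have $\hat A=I+O(\epsilon)$ and $\hat A^{-1}H_1=\mathrm{diag}(t_i)+O(\epsilon)$. The $t_i$ are distinct, so there is a real matrix $G=I+O(\epsilon)$ with

$$G\mathbf 1=\mathbf 1,\qquad G\hat A^{-1}H_1G^{-1}=\mathrm{diag}(t_i^*),\qquad t_i^*=t_i+O(\epsilon).$$

Define the true model by the emission probabilities $t_i^*$, with the remainder again shared equally, and by

$$A^*=G\hat AG^{-1}=I+G(\hat A-I)G^{-1}=\hat A+O(\epsilon^2).$$

Then $A^*\mathbf 1=\mathbf 1$ and $a^*_{ij}=(1+o(1))\epsilon^{w(i,j)}$. For small $\epsilon$ this is a regular HMM, and $GH_xG^{-1}=A^*D_x^*$ for every $x$.

It remains to match the initial state. Since $e_1^\top H_1=t_1e_1^\top\hat A$, the probability vector $z=e_1^\top\hat A$ is a left eigenvector of $\hat A^{-1}H_1$ with eigenvalue $t_1$. Hence $z=e_1^\top G$ and $t_1^*=t_1$. Add a last hub, with zero column in $U$ and row $z$ in $V$, and start there. By (4), this is a realization.

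It has $k\le K_0+Nm+2$. An ordinary state has at most $m+2$ successors. A hub $(y,t)$ has at most $h+m+1$, because all states of class $y$ have the same type. Thus

$$E\le K_0(m+2)+Nm(h+m+1)+2k=\big(O(1/h)+o(1)\big)K_0^2,$$

which proves (i).

*Step 3: from realizations to distances.* For (ii), only realizations with $k\le K_0+Nm$ matter. For fixed $K_0$, they have finitely many possible graphs of positive transitions on their reachable states. It is therefore enough to prove the bound for each graph that occurs for arbitrarily small $\epsilon$, and then to take $\epsilon$ small.

Fix such a graph and realizations on it along a sequence $\epsilon\to0$. In this step, asymptotic notation refers to $\epsilon$.

A *block* consists of $L=\lceil\log^2\epsilon\rceil$ consecutive symbols. Its *label* is the $i$ for which $t_i$ is nearest to the frequency of symbol 1, with ties broken by a fixed rule. For the realization, let $P_i(u,v)$ be the probability that a block starting in $u$ has label $i$ and the next block starts in $v$.

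The *order* of a probability $a$ is $\operatorname{ord}a=\lim\log a/\log\epsilon\in[0,\infty]$. After passing to a subsequence, all $a_{uv}$ and $P_i(u,v)$ have orders. Let $d(u,v)$ be the shortest-path distance with edge lengths $\operatorname{ord}a_{uv}$. We need two estimates.

(F1) The probability of passing from $u$ to $v$ within $O(L)$ steps is at most $\epsilon^{d(u,v)-o(1)}$. If $d(u,v)=\infty$, it is smaller than every power of $\epsilon$.

Indeed, the chain must traverse, in order, the edges of some simple path from $u$ to $v$. There are only $L^{O(1)}$ choices of this path and of the times of traversal. The same estimate holds for the true chain, whose distance is $w$.

(F2) Within the first $O(L)$ steps, prescribe disjoint runs of at least $g$ blocks each. The true probability that the blocks of the successive runs have labels $i_1,\dots,i_\nu$ is at most

$$\epsilon^{\min\{g,\ w(1,i_1)+w(i_1,i_2)+\dots+w(i_{\nu-1},i_\nu)\}-o(1)}.$$

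Indeed, by Hoeffding's inequality, a block spent in one true state is mislabeled with probability $e^{-\Omega(L)}$, which is smaller than every power of $\epsilon$. The probability of $g$ or more changes of state is at most $\epsilon^{g-o(1)}$. Outside these events, the chain must visit $i_1,\dots,i_\nu$ in order, and (F1) applies.

Let $\mathcal C_i$ be the set of nodes $u$ with $d(1,u)<\infty$ such that the $(u,u)$ entry of some positive power of $P_i$ has order zero. These sets are disjoint. A node in two of them could produce arbitrarily many long runs of alternating labels with probability at least $\epsilon^{d(1,u)+o(1)}$, contrary to (F2).

We claim that, for all $i$ and $j$,

$$\min_{u\in\mathcal C_i,\ u'\in\mathcal C_j}\{d(1,u)+d(u,u')\}=w(1,i)+w(i,j). \tag{13}$$

To prove "$\ge$", follow a shortest path to $u$ and produce a long run labeled $i$, returning to $u$. Then follow a shortest path to $u'$ and produce a long run labeled $j$. Now apply (F2).

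To prove "$\le$", consider the event consisting of one arbitrary block, $g$ blocks labeled $i$, one arbitrary block, and $g$ blocks labeled $j$. Its true probability is at least $\epsilon^{w(1,i)+w(i,j)+o(1)}$. In the realization, its probability is a finite sum of products of entries of the matrices $P_1,\dots,P_{K_0}$. So one product has order at most $w(1,i)+w(i,j)\le3$.

The number of factors of positive order in this product is bounded independently of $g$. For large $g$, each of the two runs therefore contains a cycle of order zero. These cycles give $u\in\mathcal C_i$ and $u'\in\mathcal C_j$. By (F1), the order of the product is at least $d(1,u)+d(u,u')$. This proves (13).

Define

$$\alpha_v(i)=\min_{u\in\mathcal C_i}\{d(1,u)+d(u,v)\}-w(1,i),\qquad\beta_v(j)=\min_{u'\in\mathcal C_j}d(v,u').$$

By (13), $\alpha_v(i)+\beta_v(j)\ge w(i,j)$. We call $(i,j)$ *tight at $v$* if equality holds.

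For each pair $(i,j)$, fix a shortest path between nodes $u\in\mathcal C_i$ and $u'\in\mathcal C_j$ that attain (13). The pair is tight at every node of its path. Every edge $(u,v)$ of the path satisfies

$$\alpha_u(i)+\operatorname{ord}a_{uv}+\beta_v(j)=w(i,j). \tag{14}$$

*Step 4: the tight pairs at one node.* If $(i,j)$ and $(i',j')$ are tight at the same node, then

$$w(i,j')+w(i',j)\le w(i,j)+w(i',j'). \tag{15}$$

For each $j$, choose a node $v_j\in\mathcal C_j$ at which $(j,j)$ is tight. These $K_0$ nodes are distinct. Call the other $k-K_0$ nodes *extra*. Every open pair tight at $v_j$ has $j$ as one of its coordinates, since otherwise (15) would give $2\le9/8$.

Next, observe that

$$\tilde w(i,j)+\tilde w(i',j')-\tilde w(i,j')-\tilde w(i',j)=-\rho(i-i')(\bar j-\bar j')-\rho^2(\tau_i-\tau_{i'})(j-j')+\zeta, \tag{16}$$

where $|\zeta|\le2\rho^3$, and $\zeta=0$ if $\bar j=\bar j'$. When the first term on the right is nonzero, it determines the sign.

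For $j=i$ and $j'=i'$, expression (16) is nonpositive. Hence each node $v$ has at most one index $i$ with $\alpha_v(i)+\beta_v(i)<\tilde w(i,i)$. Indeed, two such indices would give $w(i,i')+w(i',i)<\tilde w(i,i')+\tilde w(i',i)$. Denote this index by $i_v$ if it exists.

Let $\mathcal T_v$ be the set of open pairs $(i,j)$ that are tight at $v$ and have $i\ne i_v$. For $i\neq i_v$, the inequality $\alpha_v(i)+\beta_v(j)\ge\tilde w(i,j)$ holds for every $j$. So (16) is nonnegative for any two pairs in $\mathcal T_v$. Such pairs therefore satisfy

$$(i-i')(\bar j-\bar j')\le0, \tag{17}$$

$$(\tau_i-\tau_{i'})(j-j')\le0\quad\text{if }\bar j=\bar j'. \tag{18}$$

From here on, asymptotic notation again refers to $K_0$.

*Step 5: counting in Case I.* By (17), the pairs $(i,\bar j)$ arising from $\mathcal T_v$ form a monotone chain, with at most $K_0+m$ elements. The number of open pairs tight at $v$ is therefore at most

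$$h(K_0+m)+K_0=(1+o(1))K_0^2/m.$$

If an open pair $(i,j)$ is tight at no extra node, its path uses only $v_i$ and $v_j$. It then contains the edge $(v_i,v_j)$. Hence

$$E\ge K_0(K_0-1)-(k-K_0)(1+o(1))K_0^2/m,$$

which is (ii).

*Step 6: counting in Case II.* Now $h$ and $N$ are constants, $k=O(K_0)$ and $\Delta=o(K_0)$. We assign an edge to each open pair and bound how often edges are repeated.

For a node $v$, take a maximal family of open pairs $(i_a,j_a)$ tight at $v$ in which all the classes $\bar i_a,\bar j_a$ are distinct. For $a\ne b$, inequality (15) gives $w(i_a,j_b)\le5/4$, so $(i_a,j_b)$ is open. The product $\{\bar i_a\}\times\{\bar j_a\}$ therefore misses $Z$, and the family has fewer than $\Delta$ members.

Let $J_v$ consist of the classes occurring in this family, together with $\bar i$ if $v\in\mathcal C_i$. Then $|J_v|\le2\Delta$. By maximality, every open pair $(i,j)$ tight at $v$ has $\bar i\in J_v$ or $\bar j\in J_v$.

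On the path of an open pair $(i,j)$, let $v$ be the first node after the starting node with $\bar j\in J_v$. It exists because the path ends in $\mathcal C_j$. Its predecessor $u$ has $\bar i\in J_u$. Assign the edge $e(i,j)=(u,v)$.

Let $\Lambda$ be the $\mathbb Q$-linear span of 1 and all the finite numbers $\alpha_v(i)$ and $\beta_v(i)$ with $\bar i\in J_v$. Then

$$\dim\Lambda\le1+4kh\Delta=o(K_0^2).$$

Call an index $(i,y)$ *bad* if $\omega_{iy}$ is congruent modulo $\Lambda$ to another $\omega_{i'y'}$. A congruence class with $f\ge2$ members supplies $f-1\ge f/2$ differences in $\Lambda$, and these differences are jointly linearly independent. So at most $2\dim\Lambda$ indices are bad. Discard the $o(K_0^2)$ open pairs for which $(i,\bar j)$ is bad.

If two remaining pairs have the same assigned edge, (14) gives $w(i,j)-w(i',j')\in\Lambda$. Since $\rho$ is rational, it follows that $i=i'$ and $\bar j=\bar j'$.

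Call a remaining pair $(i,j)$ *repeated* if $e(i,j)=e(i,j')$ for some $j'<j$ in the same class. The remaining pairs that are not repeated have distinct edges. Therefore

$$E\ge K_0^2-o(K_0^2)-\#\{\text{repeated pairs}\}. \tag{19}$$

Charge each repeated pair to the head $v$ of its edge. Its second coordinate lies in a class of $J_v$. So at most $2h\Delta$ pairs charged to $v$ have $i=i_v$. These total $o(K_0^2)$, and we leave them out.

Every other charge to $v$ comes from two pairs $(i,j)$ and $(i,j')$ of $\mathcal T_v$. At the node $v_b$, the exceptional index is $b$, so all pairs of $\mathcal T_{v_b}$ have second coordinate $b$. Thus only extra nodes are charged.

Fix an extra node $v$. For a given $j$, all charged pairs $(i,j)$ have the same type $\tau_i$. Otherwise, take two of them with $\tau_i<\tau_{i'}$. There is $j'<j$ in the same class with $(i,j')\in\mathcal T_v$, and the pairs $(i,j')$ and $(i',j)$ contradict (18).

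For $y\in J_v$, let $I_y$ be the smallest integer interval containing the first coordinates of the charged pairs with $\bar j=y$. By (17), these intervals are ordered and overlap only at endpoints. Hence $\sum_y|I_y|\le K_0+2\Delta$. The interval $I_y$ contains at most $|I_y|/N+h$ states of any one type. The charge to $v$ is therefore at most

$$\sum_{y\in J_v}h\Big(\frac{|I_y|}{N}+h\Big)\le\frac{hK_0}{N}+O(\Delta)=(1+o(1))\frac{K_0^2}{Nm}.$$

Summing over the $k-K_0$ extra nodes and substituting in (19) proves (ii).

(End of proof of Theorem 2).

We can now show that (10) is asymptotically exact. For $\phi_0<1/2$, put

$$s=\frac{1-2\phi_0}{2\phi_0},\qquad l^*=\min\Big\{K-K_0,\ \frac{sK_0^2}{K}\Big\}.$$

**Theorem 3.** Assume (A1)–(A3) with $\phi_0<1/2$. Let $K_0\to\infty$, and let $K=K(K_0)$ be any sequence for which $l^*\to\infty$. Then every true model satisfies $\hat k-K_0\le(1+o(1))l^*$, and there are true models for which

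$$\hat k-K_0=(1+o(1))\,l^*.$$

(Proof of Theorem 3). The upper bound follows from (10) and $\hat k\le K$. In particular, $\hat k=O(K_0)$.

Fix $0<t<1$ and apply Theorem 2 with $l=tl^*$. This is allowed because $l^*\le sK_0$. For large $K_0$, the realization $\theta'$ of part (i) has at most $K$ states.

Write $\hat k=K_0+xl$ and $\mu=(K-1)l/K_0^2$, so that $\mu\le ts$. Subtract $\phi_0K_0(K-1)$ from both sides of (12) and divide by $\phi_0K_0^2$. Part (ii) on the left and part (i) on the right give

$$\mu x+s(1-x)\le\mu+o(1).$$

Thus $(s-\mu)(1-x)\le o(1)$. Since $s-\mu\ge(1-t)s$, we obtain $x\ge1-o(1)$. Letting $t$ tend to 1 slowly enough completes the proof.

(End of proof of Theorem 3).

Finally, we consider model selection. Let $\hat K$ be any value that minimizes $\overline F_K(X^n)$ over $1\le K\le K_{\max}$ for infinitely many $n$.

**Theorem 4.** Assume (A1) and (A3) with $\phi_0<1/2$. Let $K_{\max}\ge K_0/\sqrt{2\phi_0}$ and $T\ge K_{\max}+K_0$. For every true model, with probability one,

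$$K_0\le\hat K\le\frac{K_0}{\sqrt{2\phi_0}}+O(1),$$

where the constant depends only on $M$, $\phi_0$ and $\xi_0$. As $K_0\to\infty$, there are true models for which, with probability one,

$$\hat K\ge\Big(\frac12+\frac12\sqrt{\frac{1-\phi_0}{\phi_0}}-o(1)\Big)K_0.$$

(Proof of Theorem 4). Inequality (8) holds for every $K$. For $K<K_0$, it shows with Lemma 1 and compactness that $\overline F_K(X^n)$ grows at least linearly. So $\hat K\ge K_0$.

Apply Lemma 2 along the sample sizes at which $\hat K$ is selected. We obtain a realization $\theta$ with $k\le\hat K$ such that

$$\lambda^-_{\hat K}(\theta)\le\lambda^+_{K'}(\theta') \tag{20}$$

for every realization $\theta'$ with $K'\le K_{\max}$ states.

Taking $\theta'=\theta^*$ gives $\phi_0k(k-1)\le K_0^2/2+O(K_0)$. Taking the reachable part of $\theta$ as $\theta'$, with $K'=k$, gives $\phi_0(\hat K-k)\le(\xi^+-\xi^-)(M-1)$. Together these prove the upper bound.

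For the lower bound, fix $c>0$ with $2c(1+c)<s$, and apply Theorem 2 with $l=cK_0$. Since $(1+c)^2<1+s=1/(2\phi_0)$, the sparse realization is available in (20) for large $K_0$. Writing $k=(1+x)K_0$, we obtain

$$(1+x)^2+s(1-x/c)\le(1+c)^2+o(1).$$

Equivalently, $(c-x)(s/c-2-c-x)\le o(1)$. If $x<c$, the second factor is at least $s/c-2-2c>0$. Hence $x\ge c-o(1)$. Now let $c$ increase slowly to $(\sqrt{1+2s}-1)/2$, and note that $1+2s=(1-\phi_0)/\phi_0$.

(End of proof of Theorem 4).

## V. Discussion

First, the derivation of (1) in [1] takes all transition counts between used states to have the same order. Positivity of the true parameter does not imply this for a larger realization. By (6), an absent transition costs $\phi_0$ while a free transition parameter costs $1/2$, so for $\phi_0<1/2$ it can pay to exchange transitions for states. At $\phi_0=1/2$ with $\xi_0\ge1/2$, Theorem 1 and Lemma 2(a) recover both (1) and complete elimination.

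Second, the effect can be large for ordinary hyperparameters. With $\phi_0=0.1$ and $K=2K_0$, Theorem 3 gives true models for which only a vanishing fraction of the redundant states is eliminated. With the same prior, Theorem 4 places the asymptotic worst-case selected size between $2K_0$ and $\sqrt5K_0$. In general, its two constants differ by the factor $\sqrt2/(\sqrt{\phi_0}+\sqrt{1-\phi_0})<\sqrt2$. We have not closed this gap.

Third, these are worst-case statements about the global optimum. The models of Theorem 2 have rare transitions, and we give no bound on the sample size at which the limiting behavior appears. The results do not contradict (1) for generic true parameters, and they do not describe the local minima reached by variational iterations.

## VI. Conclusions

For regular true HMMs over a fixed alphabet, sufficiently long sequences and $\phi_0<1/2$, we determined the worst-case number of surviving redundant states to leading order whenever $l^*\to\infty$. We also determined, to leading order, the least coefficient of the variational stochastic complexity for $K\ge K_0+M$. A sparse prior favors a realization with few transitions, and that realization may need many more states than the true model.
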